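# ON A BASE HYPOTHESIS SPACE FOR WHICH ADABOOST FITS EVERY SAMPLE AND NEVER OVERFITS

Claude

*Autonomous unpublished manuscript*

A nonzero angular span of the base hypothesis space forces AdaBoost to fit every training sample perfectly. Jiang (2002) showed that this produces the error of the nearest neighbor rule in fixed designs, and expected little better for continuous predictors. We ask whether the angular span forces any overfit at all in the continuous case, and show that it does not. We construct one fixed space of step functions with at most four jumps, whose angular span has the same order as that of the stumps. For every distribution whose predictor has a density, the prediction error of the unmodified AdaBoost over this space converges almost surely to the Bayes error as the sample size and the number of rounds tend to infinity in any manner. In particular, boosting forever is consistent. The base learner is exact, ties may be broken arbitrarily, and the construction extends to every dimension. We also find the asymptotic rate at which the training cost decreases, and this rate determines the Bayes error.

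*Key words and phrases.* AdaBoost, angular span, Bayes error, consistency, interpolation, nearest neighbor rule, overfit, weak hypotheses.

## 1. Introduction.

**1.1. *Background and problems.*** AdaBoost [Freund and Schapire (1997)] predicts a sign-valued label $Z$ from a predictor $X$ by sequentially combining members of a base hypothesis space $H$. Jiang (2002) measured the capacity of $H$ on a sample of size $m$ by its *angular span*, or *a-span*. This is the advantage over random guessing that $H$ guarantees for all weights and all labels. If it is nonzero, the training error vanishes after finitely many rounds, however noisy the labels are.

In a fixed design the prediction error then tends to that of the nearest neighbor rule. The same happens for a continuous predictor on the line when stumps are cut midway between data points [Jiang (2002), Proposition 5 and Remark 5]. Section 8 of that paper argues that the limit should in general be little better, because it agrees with the nearest neighbor rule at and around every data point. *Does a nonzero a-span force overfit when the predictor is continuous? Or can one simple base space fit every sample and still be safe to boost for any length of time?* These are the questions of this paper.

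The published consistency theorems use regularization. They restrict the coefficients [Lugosi and Vayatis (2004)] or the number of rounds [Jiang (2004), Zhang and Yu (2005), Bickel, Ritov and Zakai (2006)]. For base spaces of finite VC dimension and dense span, Bartlett and Traskin (2007) allow $m^{1-\epsilon}$ rounds, for all distributions. Breiman asked what happens when the number of rounds tends to infinity first; see Belanich and Ortiz (2012). Results on boosting to a perfect fit are available for linear models whose dimension grows with $m$ [Liang and Sur (2022), Chinot, Kuchelmeister, Löffler and van de Geer (2022), Su, Li and Liu (2026)].

Some other interpolating rules are known to be consistent in fixed dimension. Examples are singular kernel rules [Devroye, Györfi and Krzyżak (1998), Belkin, Hsu and Mitra (2018)] and interpolation with kernels tuned to $m$ [Haas, Holzmüller, von Luxburg and Steinwart (2023)]. The work closest to ours in spirit is that of Wyner, Olson, Bleich and Mease (2017). They argued from experiments that AdaBoost with large trees absorbs noise in narrow spikes and is accurate elsewhere.

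**1.2. *Results and approaches.*** We prove that such behavior occurs for a single space $H$ of trees with at most five leaves, which depends neither on $m$ nor on the distribution. Its a-span lies between $1/m$ and $5/m$ on every set of $m$ distinct points (Proposition 1). Let $L_{m,t}$ be the prediction error after $t$ rounds and $L^*$ the Bayes error. Whenever $X$ has a density,

$$\lim_{m\to\infty,\ t\to\infty}L_{m,t}=L^*\qquad\text{almost surely,}$$

with no relation required between $m$ and $t$ (Proposition 3). *Thus every stopping rule that tends to infinity is consistent, and so is never stopping.* If $L^*>0$ and $t/m^2\to\infty$, the logarithm of the exponential cost is asymptotic to $-2t/(mL^*)^2$ (Proposition 4).

The space is built so that, for each $m$, the hypotheses have detail of width about $1/m$ on only a small part of the domain. Elsewhere the combined hypothesis is a histogram plus corrections at single data points. These corrections act like the slack variables of a soft margin method [Demiriz, Bennett and Shawe-Taylor (2002)]. If their total size is nearly as small as possible, the histogram must have the sign of the Bayes rule.

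The main difficulty is to show that AdaBoost is this economical. It need not maximize the margin [Rudin, Daubechies and Schapire (2004)], and the general guarantee loses a factor of about 2 [Rätsch and Warmuth (2005)]. Such a factor would ruin the argument. We recover it by examining the round that *follows* a correction.

Section 2 defines $H$. Section 3 decomposes the boosted hypothesis, and Section 4 bounds the corrections. Sections 5 and 6 treat the prediction error and the training cost. Two routine lemmas are proved in the Appendix. We work on $[0,1)$; higher dimensions are covered in Remark 2.

## 2. A base hypothesis space and its angular span.

A dyadic interval of *level* $k$ is an interval $[i2^{-k},(i+1)2^{-k})\subset[0,1)$. We list all of them as *windows* $W_1,W_2,\ldots$ by setting

$$W_j=[i2^{-r},(i+1)2^{-r})\qquad\text{for } j=2^r+i,\quad 0\le i<2^r.$$

The length of $W_j$ satisfies $|W_j|\le 2/j$. For each $r$, the windows with $2^r\le j<2^{r+1}$ partition $[0,1)$.

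A *block of order* $j$ is a dyadic interval $E$ of level $j$ contained in $W_j$. It has two *halves*, of level $j+1$. Its *chips* are its dyadic subintervals of level $8j$. Halves and chips are both called *pieces*.

Let $\mathcal A$ consist of the empty set, all halves $G$, and all symmetric differences $G\triangle D$, where $G$ is a half and $D$ is a chip of the same block. So a nonempty member of $\mathcal A$ is half of a block with at most one chip added or removed. The base hypothesis space is

$$H=\{\sigma(2I_A-1):\ \sigma\in\{\pm1\},\ A\in\mathcal A\}.$$

Take distinct points $x_1^m$, labels $z_1^m$ and a probability vector $w_1^m$. Write $\nu(g)=\sum_i w_iz_ig(x_i)$ and $\nu(A)=\nu(I_A)$. The *edge* is $\gamma=\max_{h\in H}\nu(h)$. Since $H$ is negation closed, its a-span $\operatorname{asp}_c(H;x_1^m)$ is the infimum of $\gamma$ over weights and labels.

**LEMMA 1** (Edge versus weights). *We have $|\nu(P)|\le2\gamma$ when $P$ is a piece or $[0,1)$, and $w_i\le\gamma$ for all $i$.*

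PROOF. Both $1$ and $2I_A-1$ belong to $H$, so $|\nu([0,1))|\le\gamma$ and $|\nu(A)|\le\gamma$ for $A\in\mathcal A$. For a chip, $I_D=\pm(I_{G\triangle D}-I_G)$. This gives the first claim.

Every point lies in blocks of arbitrarily high order. Hence some half contains $x_i$ and no other $x_j$, which gives the second claim. □

**PROPOSITION 1** (Capacity). *The members of $H$ have at most four jumps, and $\mathrm{VC}(H)\le5$. For any distinct $x_1^m$,*

$$1/m\le\operatorname{asp}_c(H;x_1^m)\le5/m.$$

PROOF. Each $A\in\mathcal A$ is a union of at most two intervals. This bounds the number of jumps, and no hypothesis can alternate on six points. The lower bound follows from Lemma 1, since $\max_iw_i\ge1/m$.

For the upper bound, use equal weights and alternating labels, as in Jiang (2002), Lemma 9. Each of the at most five intervals of constancy contributes at most $1/m$. □

## 3. Boosting the base learner.

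Let $(X_i,Z_i)$, $i\ge1$, be independent copies of $(X,Z)$, where $X$ has a density $p$ on $[0,1)$. Put

$$p_z(x)=p(x)P(Z=z\mid X=x),\qquad a=\min(p_+,p_-),\qquad b=\max(p_+,p_-).$$

The Bayes error is $L^*=\int a$. Integrals without a domain are Lebesgue integrals over $[0,1)$.

**Algorithm AdaBoost.**

1. Let $F_0=0$. Given $F_t$, define the cost, the weights and the weighted correlation by
$$C_t=m^{-1}\sum_{i=1}^m e^{-Z_iF_t(X_i)},\qquad w_i^{(t)}=\frac{e^{-Z_iF_t(X_i)}}{mC_t},\qquad \nu_t(g)=\sum_{i=1}^m w_i^{(t)}Z_ig(X_i).$$
2. For $t=1,2,\ldots$, choose any $h_t\in H$ maximizing $\nu_{t-1}(h)$. Let $\gamma_t=\nu_{t-1}(h_t)$, $\alpha_t=\operatorname{artanh}\gamma_t$ and $F_t=F_{t-1}+\alpha_th_t$.

The prediction error is $L_{m,t}=P\{Z\ne\operatorname{sgn}F_t(X)\mid\text{data}\}$, with any convention for $\operatorname{sgn}0$.

If a member of $H$ fits all the labels, then $\alpha_1=\infty$, and we take $h_1$ as the prediction at all times. By the uniform law of large numbers for VC classes, the prediction error on such samples is almost surely $o(1)$. So they satisfy the conclusion of Proposition 3, and they occur only finitely often when $L^*>0$. We disregard them from now on, so that $1/m\le\gamma_t<1$ for all $t$.

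Direct calculation gives

$$C_t=\frac{C_{t-1}}{\cosh\alpha_t},\qquad w_i^{(t)}=w_i^{(t-1)}\,\frac{1-\gamma_tZ_ih_t(X_i)}{1-\gamma_t^2}.\tag{3.1}$$

Since $\tanh$ is increasing and concave on $[0,\infty)$,

$$\alpha_t\gamma_t/2\le\log\cosh\alpha_t\le\alpha_t\gamma_t.\tag{3.2}$$

Put $K_t=\log(1/C_t)$ and $N_t=\sum_{s\le t}\alpha_s$. From $\alpha_s\ge\gamma_s\ge1/m$ we get

$$t/m\le N_t\le2mK_t.\tag{3.3}$$

The training error is at most $C_t$, so it is $0$ for all $t>2m^2\log m$.

We next sort the pieces by size. This is done only in the analysis. Let $n=\lfloor\log_2m\rfloor$ and $\kappa=\lfloor\sqrt n\rfloor$, and assume $n\ge9$. A piece is *coarse* if its level is at most $n-\kappa$, and *fine* if its level exceeds $n+\kappa$. Let $T$ be the union of the remaining pieces.

The halves of level $k$ lie in $W_{k-1}$, and the chips of level $k$, if there are any, lie in $W_{k/8}$. Together they cover length at most $20/k$. Therefore

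$$|T|\le 40\kappa/(n-\kappa)\le60/\sqrt n.\tag{3.4}$$

A data point is *regular* if it lies outside $T$ and is the only data point in its dyadic interval of level $n+\kappa$.

Each $h\in H$ is a constant plus at most two terms, $\pm2I_G$ and $\pm2I_D$. Fix one such representation, and call the sum of the terms with fine pieces the *fine part* of $h$. Collecting terms, we obtain

$$F_t=f_t+\xi_t\qquad\text{outside }T.$$

Here $f_t$ contains the constants and the coarse terms, and $\xi_t$ contains the fine terms. The function $f_t$ is constant on the dyadic intervals of level $n-\kappa$.

Round $s$ is a *correction* if the fine part of $h_s$ is nonzero at some regular data point. The total size of the corrections is

$$\Xi_t=\frac2m\sum_{s\le t,\ s\text{ a correction}}\alpha_s.$$

**LEMMA 2** (Corrections). *For each regular $X_i$ we have $Z_i\xi_t(X_i)\ge0$. Moreover,*

$$m^{-1}\sum_{i\ \mathrm{regular}}Z_i\xi_t(X_i)=\Xi_t,\qquad\int|\xi_t|\le2^{3-\kappa}K_t.$$

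PROOF. If $G$ is fine, then so are all chips of its block, and removing the fine part of $h$ leaves a constant. If only $D$ is fine, removing it leaves $\sigma(2I_G-1)$. In both cases what remains belongs to $H$. So the fine part takes values in $\{0,\pm2\}$. It is also supported in a single dyadic interval of level $n+\kappa$.

In a correction, the fine part of $h_s$ is therefore nonzero at exactly one data point $X_i$. Its value there is $2Z_i$, since otherwise removing it would increase $\nu_{s-1}(h_s)$. This proves the first two claims.

Finally, $\int|\xi_t|\le2^{1-n-\kappa}N_t$. Now use $2^{-n}\le2/m$ and (3.3). □

Choose $r$ with $n/6<2^r\le n/3$. The blocks of orders $2^r\le j<2^{r+1}$ partition $[0,1)$, and we call them the *working blocks*. Since $\kappa\le n/3$, *their halves are coarse and their chips are fine.*

We need four summaries of the sample.

1. $\theta_m$ is the largest fraction of the data in a dyadic interval of level at least $n/8$.
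2. $\iota_m$ is the fraction of the data points that are not regular.
3. $r_z$ is the histogram of the regular points with label $z$. On a dyadic interval $J$ of level $n-\kappa$, it equals their number in $J$ divided by $m|J|$.
4. $\pi_z$ is constant on each working block, where it equals the larger of the averages of $r_z$ over the two halves.

For $v\ge0$, let

$$R(v)=2\int\min\{\sqrt{ab},\,va\},\qquad R_m(v)=2\int\min\{\sqrt{\pi_+\pi_-},\,v\pi_+,\,v\pi_-\}.$$

The function $R$ is concave and nondecreasing, with $R(0)=0$ and slope at most $2L^*\le1$. Its limit $R(\infty)=2\int\sqrt{ab}$ is the infimum of $Ee^{-Zg(X)}$ over measurable $g$.

The next two lemmas are proved in the Appendix.

**LEMMA 3** (Sampling). *Almost surely, $\theta_m\to0$, $\iota_m\to0$, $\int|r_z-p_z|\to0$ for $z=\pm1$, and $\sup_{v>0}|R_m(v)-R(v)|/v\to0$.*

**LEMMA 4** (Early rounds). *For each $\epsilon\in(0,1)$ there is a nonrandom $t_0$ such that, almost surely, for all large $m$, every run has $C_t\le R(\infty)+\epsilon$ for all $t\ge t_0$.*

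From now on we fix a data sequence for which these conclusions hold, for all rational $\epsilon$. *Each $o(1)$ refers to $m\to\infty$ and is uniform in $t$ and in the tie-breaking.* The same uniformity applies to the phrase "for large $m$."

## 4. Weak edges after a correction.

Call $A\in\mathcal A$ *small* if it lies in a dyadic interval of level at least $n/8$. The sets built on working blocks are small. So is the set used in any correction, because its block has fine chips.

A round of AdaBoost leaves the chosen hypothesis with correlation $0$ [see, e.g., Kivinen and Warmuth (1999)]. Hypotheses close to it lose almost the same amount. Their new correlations thus lie essentially in $[-\gamma_{t+1},0]$, which is half of the general range $[-\gamma_{t+1},\gamma_{t+1}]$. This is the source of the factor of 2.

**LEMMA 5** (Spread after a correction). *If round $t$ is a correction, then for all small $A$ and $A'$,*

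$$|\nu_t(A)-\nu_t(A')|\le\frac{\gamma_{t+1}}2+\frac{2\theta_m m\gamma_t^2}{1-\gamma_t^2}.$$

PROOF. Write $h_t=\sigma(2I_B-1)$ with $B$ small, and put $g_A=\sigma(2I_A-1)$. The set $A\triangle B$ contains at most $2\theta_mm$ data points. By Lemma 1, their total weight $w$ under $w^{(t-1)}$ is at most $2\theta_mm\gamma_t$. By (3.1) and $\nu_{t-1}(g_A)\le\gamma_t$,

$$-\gamma_{t+1}\le\nu_t(g_A)=\frac{\nu_{t-1}(g_A)-\gamma_t(1-2w)}{1-\gamma_t^2}\le\frac{4\theta_mm\gamma_t^2}{1-\gamma_t^2}.$$

The same bounds hold for $g_{A'}$, and $g_A-g_{A'}=2\sigma(I_A-I_{A'})$. □

The next lemma shows that a small spread is possible only when the cost is already low.

**LEMMA 6** (Cost versus spread). *Suppose $|\nu_t(A)-\nu_t(A')|\le\omega$ for all small $A,A'$. Put $\delta_m=2^{3-\kappa}+2\iota_m$. Then*

$$C_t(1-\delta_m m\gamma_{t+1})\le R_m(mC_t\omega/2).$$

PROOF. Write $w_i=w_i^{(t)}$ and $\gamma=\gamma_{t+1}$. For a set $Q$, let $w_z(Q)$ and $n_z(Q)$ be the total weight and the number of the regular points in $Q$ with label $z$.

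Let $\mathcal G$ consist of $[0,1)$ and the coarse pieces. It has at most $2^{1-\kappa}m$ members, and any two are nested or disjoint. From each member remove the maximal members strictly inside it, and call the nonempty remainders *cells*. The cells partition $[0,1)$. Each lies in one working block, and $f_t$ is constant on each.

A member of $\mathcal G$ enters the description of at most two cells. So Lemma 1 gives

$$\sum_{\text{cells }Q}|\nu_t(Q)|\le2\sum_{P\in\mathcal G}|\nu_t(P)|\le2^{3-\kappa}m\gamma.$$

It also shows that the irregular points have total weight at most $\iota_mm\gamma$. Apply $w_++w_-=|w_+-w_-|+2\min(w_+,w_-)$ in each cell to get

$$1\le\delta_mm\gamma+2\sum_Q\min\{w_+(Q),w_-(Q)\}.\tag{4.1}$$

Fix a working block $E$, and let $\mu_E=C_t\sum_{Q\subset E}\min\{w_+(Q),w_-(Q)\}$. We bound $\mu_E$ in two ways.

First, Lemma 2 gives $C_tw_z(Q)\le e^{-zf_t}n_z(Q)/m$, where $f_t$ is evaluated on $Q$. Bounding the minimum by the geometric mean and using the Cauchy–Schwarz inequality,

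$$\mu_E\le m^{-1}\sum_{Q\subset E}\sqrt{n_+(Q)n_-(Q)}\le m^{-1}\sqrt{n_+(E)n_-(E)}\le\int_E\sqrt{\pi_+\pi_-}.$$

Second, let $G,G'$ be the halves of $E$. Let $X_i\in G$ and $X_j\in G'$ be regular, both with label $z$. The chips $D,D'$ of $E$ that contain them contain no other data points. Hence

$$w_i+w_j=|\nu_t(G\cup D')-\nu_t(G\setminus D)|\le\omega.$$

Comparing $G$ with $G\setminus D$ gives $w_i\le\omega$ even if no such $X_j$ exists, and likewise for $G'$. So the largest weights of regular points with label $z$ in the two halves sum to at most $\omega$, an empty maximum being $0$. Each half has at most $(m/2)\int_E\pi_z$ such points. Therefore, for $z=\pm1$,

$$\mu_E\le C_tw_z(E)\le(mC_t\omega/2)\int_E\pi_z.$$

The functions $\pi_z$ are constant on $E$, so these bounds give $2\sum_E\mu_E\le R_m(mC_t\omega/2)$. Multiply (4.1) by $C_t$ to finish. □

Fix a rational $\epsilon\in(0,1)$ and let $S(v)=R(v)+\epsilon v$. This function is concave and strictly increasing, with $\epsilon v\le S(v)\le(2L^*+\epsilon)v\le2v$. Define

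$$v_t=S^{-1}(C_t),\qquad\Gamma_{t+1}=\frac{4v_t}{mC_t}.$$

The ratio $v/S(v)$ is nondecreasing in $v$. Hence $\Gamma_t$ is nonincreasing in $t$, and

$$\frac4{(2L^*+\epsilon)m}\le\Gamma_t\le\frac4{\epsilon m}.\tag{4.2}$$

**LEMMA 7** (Edge after a correction). *For large $m$, if round $t$ is a correction and $\gamma_t<2\Gamma_t$, then $\gamma_{t+1}\ge\Gamma_{t+1}$.*

PROOF. Suppose $\gamma_{t+1}<\Gamma_{t+1}$. By (4.2), both $m\gamma_t$ and $m\gamma_{t+1}$ are at most $8/\epsilon$. Since $C_t\le2v_t$, the bound $\omega$ of Lemma 5 satisfies $mC_t\omega/2\le v_t\{1+o(1)\}$. Lemmas 6 and 3, with the bound on the slope of $R$, then give

$$C_t\le R(v_t)+o(1)v_t.$$

For large $m$ this contradicts $C_t=R(v_t)+\epsilon v_t$. □

**PROPOSITION 2** (Total size of the corrections). *For large $m$ and all $t$,*

$$\Xi_t\le\int_{C_t}^1\frac{dc}{S^{-1}(c)}+\frac2m.$$

PROOF. The integral is $\sum_{s\le t}\Delta_s$, where $\Delta_s$ is its part over $[C_s,C_{s-1}]$. Since $c/S^{-1}(c)$ is nonincreasing, (3.1) and (3.2) give

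$$\Delta_s\ge\frac{C_{s-1}}{v_{s-1}}\log\cosh\alpha_s\ge\frac{2\alpha_s}m\cdot\frac{\gamma_s}{\Gamma_s}.\tag{4.3}$$

Call round $s$ *good* if $\gamma_s\ge\Gamma_s$. Call a good round *rich* if it is not a correction or if $\gamma_s\ge2\Gamma_s$. By (4.3), in a good round $\Delta_s$ covers the contribution of that round to $\Xi_t$. In a rich round it leaves a surplus of at least $2\alpha_s/m$.

It remains to cover the corrections that are not good. By Lemma 7, every correction that is not rich is followed by a good round. Also, a good round that is not rich is a correction. So after a correction that is not good, all rounds are good up to and including the first rich one.

Consequently, between two successive corrections $s_1<s_2$ that are not good, there is a rich round $s$. Since $\gamma_s\ge\Gamma_s\ge\Gamma_{s_2}>\gamma_{s_2}$, its surplus covers $2\alpha_{s_2}/m$. Different rounds $s_2$ use different rich rounds.

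Only the first correction that is not good remains. By (4.2), its coefficient is at most $1$ for large $m$. □

REMARK 1. The halves allow a data point to be corrected with either sign of the constant term of the hypothesis. This is what gives a bound on a *sum* of two weights in Lemma 6. The chips have positive length, rather than being single points, so that each fixed block stops making corrections once $m$ is large. This is needed in Lemma 5. The windows are responsible for (3.4).

## 5. Overfitting behavior for classification boosting.

Let $\psi(x)=x\{1+\log(1/x)\}$ for $0<x\le1$, and $\psi(x)=1$ for $x\ge1$. This function is nondecreasing and tends to $0$ at $0$. For $v>0$, define

$$\phi_v(y)=\sup_{0<s\le v}s(1-y-\log s)\ge0,\qquad\lambda_v=2\sqrt{ab}\;\psi\bigl(v\sqrt{a/b}\bigr),$$

with $\lambda_v=0$ where $a=0$. The loss $\phi_v$ is $e^{-y}$ continued linearly once its slope reaches $-v$. For $v=1$ it corresponds to the capped weights of MadaBoost [Domingo and Watanabe (2000)]. We will see that $f_t$ nearly minimizes this loss with $v=v_t$, although the algorithm imposes no cap.

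**LEMMA 8** (Calibration). *Put $s_0=\min(v,1)$. At every $x$ and for every real $y$,*

$$p_+\phi_v(y)+p_-\phi_v(-y)\ge\max\{\lambda_v,\ p\,\psi(v)-s_0\,y\,(p_+-p_-)\}.$$

*Also $\lambda_v\le2\sqrt{ab}\,\psi(v)\le p\,\psi(v)$.*

PROOF. Taking $s=s_0$ in both suprema gives the second lower bound.

For the first we may assume $a>0$. Take $s_1=\min\{v,\sqrt{b/a}\}$ for the less likely label and $s_1a/b$ for the other. The terms in $y$ cancel, and what remains is

$$2as_1\bigl\{1+\log\bigl(\sqrt{b/a}/s_1\bigr)\bigr\}=\lambda_v.$$

The last claim follows from the monotonicity of $\psi$. □

**PROPOSITION 3** (Prediction error). *Suppose $X$ has a density. With probability one, for every $\delta>0$ there are $m_0$ and $t_0$ such that*

$$L_{m,t}\le L^*+\delta\qquad\text{for all } m\ge m_0\text{ and all } t\ge t_0,$$

*however the ties are broken. In particular, $\lim_{m\to\infty}\limsup_{t\to\infty}L_{m,t}=L^*$ almost surely.*

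PROOF. Fix $\epsilon$ as in Section 4, and take $t_0$ from Lemma 4. Let $m$ be large, let $t\ge t_0$, and write $v=v_t$. Note that $v\le v_0\le1/\epsilon$.

*Step 1. An upper bound for the loss of $f_t$.* We have $e^{-y}\ge s(1-y-\log s)$ for all $s>0$. By Lemma 2, each regular point therefore satisfies

$$\phi_v\{Z_if_t(X_i)\}\le e^{-Z_iF_t(X_i)}+vZ_i\xi_t(X_i).$$

Sum over the regular points and divide by $m$. Since $f_t$ is constant on the bins of $r_z$,

$$\int\{r_+\phi_v(f_t)+r_-\phi_v(-f_t)\}\le C_t+v\Xi_t.\tag{5.1}$$

Substitute $c=S(y)$ in Proposition 2. For almost all $y$ we have $R'(y)=2\int a\,I\{y<\sqrt{b/a}\}$. Hence

$$\Xi_t\le2\int_{\{a>0\}}a\log_+\bigl(\sqrt{b/a}/v\bigr)+\epsilon\log\frac1{\epsilon v}+\frac2m.$$

Multiply by $v$ and add $C_t=R(v)+\epsilon v$ to get

$$C_t+v\Xi_t\le\int\lambda_v+\psi(\epsilon v)+2v/m.\tag{5.2}$$

Let $\beta=\sqrt\epsilon+R(\infty)-R(\epsilon^{-1/2})$, which tends to $0$ with $\epsilon$. We claim that $\epsilon v\le\beta$. This is clear if $v\le\epsilon^{-1/2}$. Otherwise it follows from Lemma 4, since

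$$\epsilon v=C_t-R(v)\le\epsilon+R(\infty)-R(v).$$

It follows that $\psi(\epsilon v)\le\psi(\beta)\psi(v)$. For $v\ge1$ this is monotonicity. For $v<1$, use $\psi(\epsilon v)\le\psi(\epsilon)\psi(v)$ and $\epsilon\le\beta$. We also have $v\le\psi(v)/\epsilon$. So (5.1) and (5.2) give

$$\int\{r_+\phi_v(f_t)+r_-\phi_v(-f_t)\}\le\int\lambda_v+\psi(v)\{\psi(\beta)+o(1)\}.\tag{5.3}$$

*Step 2. An exceptional set.* Put $M=\psi(v)/s_0=1+\log(1/s_0)$. Let $\Omega$ be the set of $x\notin T$ at which

$$|\xi_t|\le\epsilon M\qquad\text{and}\qquad r_z\ge(1-\epsilon)p_z\quad\text{for }z=\pm1.$$

Since $C_t\ge\epsilon v$, we have $K_t\le\{1+\log(1/\epsilon)\}M$. By Lemma 2 and Markov's inequality, the first condition fails on a set of length at most

$$2^{3-\kappa}\{1+\log(1/\epsilon)\}/\epsilon=o(1).$$

The second condition can fail only where $p_z>0$. By Lemma 3 it fails on a set of length $o(1)$. Together with (3.4) and the integrability of $p$, this shows that $\int_{\Omega^c}p=o(1)$.

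*Step 3. The sign.* Let $U=\{x\in\Omega:F_t\,(p_+-p_-)\le0\}$. On $U$ we have $f_t\,(p_+-p_-)\le\epsilon Mp$. So Lemma 8 gives, on $U$,

$$p_+\phi_v(f_t)+p_-\phi_v(-f_t)\ge(1-\epsilon)p\,\psi(v)\ge\lambda_v+\psi(v)\{(\sqrt b-\sqrt a)^2-\epsilon p\}.$$

On the rest of $\Omega$ the same expression is at least $\lambda_v$. The left side of (5.3) is therefore at least

$$(1-\epsilon)\Bigl[\int_\Omega\lambda_v+\psi(v)\Bigl\{\int_U(\sqrt b-\sqrt a)^2-\epsilon\Bigr\}\Bigr].$$

Since $\lambda_v\le p\,\psi(v)$, we have $\int\lambda_v-(1-\epsilon)\int_\Omega\lambda_v\le\psi(v)\{\epsilon+o(1)\}$. Dividing by $\psi(v)$, we obtain a bound that no longer involves $v$:

$$\int_U(\sqrt b-\sqrt a)^2\le\epsilon+\frac{\epsilon+\psi(\beta)+o(1)}{1-\epsilon}.$$

Finally, by the Cauchy–Schwarz inequality and $\int(\sqrt a+\sqrt b)^2\le2$,

$$L_{m,t}-L^*\le\int_{\Omega^c}p+\int_U(b-a)\le o(1)+\Bigl\{2\int_U(\sqrt b-\sqrt a)^2\Bigr\}^{1/2}.$$

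This is at most $\delta$ if $\epsilon$ is chosen small enough and $m$ is then large. □

REMARK 2. (a) For $t>2m^2\log m$ the prediction fits every label. Almost surely it is also constant near each data point, since its jumps are at dyadic rationals. So it agrees with the nearest neighbor rule at and around the data, exactly as in Section 8 of Jiang (2002). Yet if $P(Z=1\mid X)\equiv3/4$, its error tends to $1/4$, while that of the nearest neighbor rule tends to $3/8$.

(b) The stumps also have bounded VC dimension and an a-span of order $1/m$, and with midpoint cuts they overfit. These two properties therefore do not decide whether overfit occurs. There is no conflict with the fixed design results, where the new observations fall on the corrected points.

(c) For predictors in $[0,1)^d$, interleave the binary digits of the coordinates, using expansions that do not end in ones. This maps $[0,1)^d$ injectively into $[0,1)$ and preserves Lebesgue measure, so the image of a predictor with a density has a density. The preimage of a dyadic interval is a box. Composing $H$ with this map gives a base space of boxes with at most one smaller box added or removed. The bounds on the VC dimension and the a-span, and Propositions 3 and 4, hold for it unchanged.

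## 6. Time needed to reduce the training cost.

The a-span guarantees $K_t\ge t/(2m^2)$, by (3.3). Jiang (2002), Remark 5(b), suggested that the inverse square of the a-span is the typical time scale of boosting. For our space this is correct, and the constant can be found.

**PROPOSITION 4** (Exponential rate). *Suppose $X$ has a density and $L^*>0$. Almost surely, as $m\to\infty$ and $t/m^2\to\infty$,*

$$\frac{m^2}{t}\log\frac1{C_t}\longrightarrow\frac2{(L^*)^2}.$$

PROOF. The constants in $O(\cdot)$ below depend only on $L^*$. Let $\Gamma=4/\{(2L^*+\epsilon)m\}$. Put $d_s=\alpha_s(\gamma_s-\Gamma)$ if round $s$ is a correction, and $d_s=\alpha_s\gamma_s$ otherwise. All sums are over $s\le t$.

In each bin of $r_z$, select equally many regular points of the two labels, and as many as possible. They form a fraction $q=2\int\min(r_+,r_-)$ of the sample, and $q\to2L^*$. The sum of $Z_if_t(X_i)$ over them is $0$. By Jensen's inequality and Lemma 2, $C_t\ge qe^{-\Xi_t/q}$, so $\Xi_t\ge qK_t-1$. With (3.2), this gives for large $m$

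$$\sum d_s\le2K_t-\frac{2\,\Xi_t}{2L^*+\epsilon}\le\frac{2\epsilon K_t+1}{L^*}.$$

A negative $d_s$ comes from a correction with $\gamma_s<\Gamma$. For large $m$ we then have $\alpha_s\le2\gamma_s$, so $d_s\ge-\Gamma^2/2$. By Lemma 7 and (4.2), a correction with $\gamma_s<2\Gamma$ is followed by an edge of at least $\Gamma$. As in Proposition 2, between any two negative terms there is thus a term of size at least $\Gamma^2$. Hence

$$\sum|d_s|\le3\sum d_s+2\Gamma^2=O(\epsilon K_t+1).\tag{6.1}$$

Next we show that, for every $s$,

$$|\log\cosh\alpha_s-\Gamma^2/2|=O(|d_s|+m^{-4}).\tag{6.2}$$

Note that $\alpha_s\ge\gamma_s\ge1/m\ge L^*\Gamma/2$. If round $s$ is not a correction, or if $\gamma_s\ge2\Gamma$, then $d_s\ge\alpha_s\gamma_s/2$. In that case both $\log\cosh\alpha_s$ and $\Gamma^2$ are $O(d_s)$. Otherwise $\log\cosh\alpha_s=\gamma_s^2/2+O(m^{-4})$, and $|\gamma_s^2-\Gamma^2|\le3\Gamma|\gamma_s-\Gamma|=O(|d_s|)$. This proves (6.2).

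Summing (6.2) and using (6.1), we get

$$|K_t-t\Gamma^2/2|=O(\epsilon K_t+1+tm^{-4}).$$

Divide by $t/m^2$, pass to the limit, and then let $\epsilon\to0$. □

REMARK 3. In this regime $m^{-1}\{2t/\log(1/C_t)\}^{1/2}$ is a strongly consistent estimator of the Bayes error. It uses only the training cost, and it remains valid long after the training error has become $0$.

## 7. Conclusions.

With continuous predictors, the assumption of weak hypotheses forces a perfect fit but does not force overfit. Over one fixed space of small trees, the unmodified AdaBoost is consistent before, during and after the rounds in which it fits the noise. Whether regularization is needed thus depends on features of the base space that the order of its a-span does not record.

The space was designed for this purpose, and the result makes no claim about the base spaces in common use. The convergence may be slow, as (3.4) suggests. We have not treated regression boosting, and the proof uses the density of $X$ throughout. We do not know whether a single base space of finite VC dimension can work for all distributions of $X$, including the singular ones.

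## APPENDIX

**Proofs of the two auxiliary lemmas.**

PROOF OF LEMMA 3. The claim about $\theta_m$ follows from the Glivenko–Cantelli theorem and the uniform continuity of the distribution function of $X$.

Let $J_x$ be the dyadic interval of level $n+\kappa$ that contains $x$. Then

$$E\iota_m\le\int_Tp+\int\min\Bigl\{1,\ m\int_{J_x}p\Bigr\}\,p(x)\,dx.$$

We have $m|J_x|\le2^{1-\kappa}$. So the right side tends to $0$, by (3.4), Lebesgue's differentiation theorem and dominated convergence.

Let $\hat r_z$ be defined like $r_z$, but from all the points with label $z$. Then $\int|\hat r_z-r_z|\le\iota_m$. Summing over the bins $J$,

$$E\int|\hat r_z-E\hat r_z|\le\sum_J\{P(X\in J)/m\}^{1/2}\le2^{-\kappa/2}.$$

The averages of an integrable function over interval partitions with mesh tending to $0$ converge to it in $L^1$. In particular, $E\hat r_z\to p_z$ in $L^1$.

Changing one observation changes each of $\iota_m$ and $\int|\hat r_z-E\hat r_z|$ by at most $3/m$. By the inequality of McDiarmid (1989), each exceeds its mean by $u$ with probability at most $e^{-2mu^2/9}$. The Borel–Cantelli lemma now gives $\iota_m\to0$ and $r_z\to p_z$ in $L^1$, almost surely.

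Let $g$ and $\bar g$ be the averages of $r_z$ over the halves of the working blocks and over the working blocks, respectively. Averaging is a contraction in $L^1$, so both converge to $p_z$. Hence so does $\pi_z=\bar g+|g-\bar g|$. It follows that $\min(\pi_+,\pi_-)\to a$ in $L^1$. Also $\sqrt{\pi_z}\to\sqrt{p_z}$ in $L^2$, so $\sqrt{\pi_+\pi_-}\to\sqrt{ab}$ in $L^1$.

For $v\le1$, we have $R_m(v)-R(v)=2v\int\{\min(\pi_+,\pi_-)-a\}$. For $v\ge1$,

$$|R_m(v)-R(v)|\le2v\int\bigl\{|\sqrt{\pi_+\pi_-}-\sqrt{ab}|+|\min(\pi_+,\pi_-)-a|\bigr\}.$$

This proves the last claim. □

PROOF OF LEMMA 4. The argument is standard; compare Zhang and Yu (2005) and Bickel, Ritov and Zakai (2006).

By truncating and approximating $\frac12\log(p_+/p_-)$, choose a dyadic step function $g$ with $Ee^{-Zg(X)}<R(\infty)+\epsilon/2$. Almost surely, its sample cost is below $R(\infty)+\epsilon/2$ for large $m$.

For large $r$, the chips of the blocks of orders $2^r\le j<2^{r+1}$ form a partition on whose members $g$ is constant. Their indicators lie in the span of $H$. So $g$ is a finite linear combination of members of $H$, whose absolute coefficients sum to at most some $B\ge1$.

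Suppose $C_t>R(\infty)+\epsilon$. By convexity of the cost, for every $s\le t$,

$$\epsilon/2\le C_{s-1}\,\nu_{s-1}(g-F_{s-1})\le\gamma_s(B+N_{s-1}).$$

By (3.2),

$$\log\frac1\epsilon\ge K_t\ge\frac\epsilon4\sum_{s\le t}\frac{\alpha_s}{B+N_{s-1}}\ge\frac\epsilon4\log\Bigl(1+\frac{N_t}B\Bigr).$$

Thus $N_t\le B'$ for a constant $B'$ depending only on $B$ and $\epsilon$. Then $B'\ge\sum_{s\le t}\gamma_s\ge t\epsilon/\{2(B+B')\}$, which bounds $t$ independently of $m$ and of the run. □
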